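# Vertex Entropy and the Communication Cost of Distributed Stochastic Compositional Optimization with Aggregative Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers distributed stochastic compositional optimization in which the agents' private smooth outer functions act on the average of their private inner functions. We ask how the communication cost depends on the convex body $\mathcal Y\subset\mathbb R^p$ in which that average lies. Tracking the average, as existing methods do, takes $\Omega(p)$ bits for every body. We show that the cost of optimization is instead governed by the *vertex entropy* of $\mathcal Y$, the logarithm of the number of vertices needed to approximate it by a polytope. A vertex sampling method gives the upper bound. The lower bound holds for every convex body and every interactive randomized protocol. The two agree up to polynomial factors in the number of agents, the decision dimension, the inverse accuracy and $\log p$, in both the cost and the scale of approximation. In particular, the dependence on $p$ is $O(\log p)$ for probability vectors and about $\sqrt p$ for normalized covariance matrices. If the outer functions are smooth on the whole space, then for every symmetric norm the cost is governed by the Dvoretzky dimension of the dual norm.

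## 1 Introduction

In many multi-agent problems, each agent's cost depends on a quantity to which all agents contribute, such as a population distribution, a covariance matrix or a vector of loads. Zhao and Liu [14] model this by the problem

$$\min_{x\in\mathbb R^d}\ h(x):=f(g(x)),\qquad f:=\frac1n\sum_{i=1}^n f_i,\qquad g:=\frac1n\sum_{i=1}^n g_i. \tag{1}$$

Here $g_i(x)=\mathbb E[G_i(x;\phi_i)]\in\mathbb R^p$ and $f_i(y)=\mathbb E[F_i(y;\zeta_i)]$ are private to agent $i$. The aggregate usually lies in a known convex body $\mathcal Y$, and its dimension $p$ can be far larger than $d$. We ask how the number of bits needed to solve (1) depends on $\mathcal Y$. Smoothness is measured in the norm that $\mathcal Y$ itself defines, so the answer does not depend on a choice of coordinates. For probability vectors this is the $\ell_1$ norm.

The known methods for (1) estimate the aggregate. Zhao and Liu [14] track $g$ and its Jacobian by dynamic consensus, and shorten the messages with contractive compressors. Chen et al. [6] avoid forming the Jacobian, and Khanduri et al. [10] share inner values in a federated setting. Barakat et al. [3] treat a related single-agent problem with a distribution-valued inner function by assuming a low-dimensional model for the distribution. Without such a model, estimating the aggregate costs $\Omega(p)$ bits (Section 2). We know of no earlier bound for (1) that is sublinear in $p$ for general smooth private outer functions.

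We answer the question with three results.

1. A vertex sampling method (VS-ASCGD for short) finds an $\epsilon$-stationary point with a number of bits proportional to the vertex entropy of $\mathcal Y$ (Theorem 1). Its estimate of the aggregate need not be accurate.
2. For every convex body, the vertex entropy is also a lower bound for all protocols, with logarithmic losses (Theorem 2).
3. If the outer functions are smooth on all of $\mathbb R^p$, the cost can be much smaller. We determine it for every symmetric norm and bound it on both sides for every norm (Theorem 3).

These results determine the dependence on the body. We do not determine the optimal powers of $n$, $d$ and $1/\epsilon$.

The study of the bit complexity of optimization goes back to Tsitsiklis and Luo [12]. The closest work to ours is that of Andoni, Błasiok and Filtser [1], who study the two-party evaluation of a *linear* functional on a normed space and show that it is cheap for every symmetric norm. Several of our tools are borrowed:

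- Replacing a point by a random vertex is Maurey's empirical method [11]. It has been used for gradient compression in [9, 13].
- Lemma 1 uses Lindeberg's replacement argument. The phenomenon behind it is familiar from weak propagation of chaos [5].
- Lemma 2 treats polytope approximation as a covering problem, as in [8].
- Level sets and Dvoretzky's theorem were applied to the sketching of symmetric norms in [4].

The main new step is Lemma 3, which finds many caps of small overlap in any body of large vertex entropy.

Section 2 describes the method and the assumptions, and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 treats outer functions that are smooth on the whole space, and Section 6 gives examples. All lemmas are proved in the Appendix.

The following notation is used. The set $\mathcal Y\subset\mathbb R^p$, $p\ge2$, is compact and convex with nonempty interior. A lower-dimensional set is viewed inside its affine hull. We write $\|\cdot\|$ for the norm with unit ball
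$$B:=\tfrac12(\mathcal Y-\mathcal Y),$$
$\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. Thus $\mathcal Y$ has diameter $2$. For each $v\in B$ we fix, measurably, points $v^\pm\in\mathcal Y$ with $v=\frac12(v^+-v^-)$. For $z\in\mathbb R^{d\times p}$,
$$\|z\|_{\rm op}:=\max_{\|u\|_*\le1}|zu|=\max_{|w|\le1}\|z^\top w\|.$$
The *vertex entropy* of $\mathcal Y$ at scale $\eta$ is
$$s_\eta:=\log_2\min\{\#V:\ V\subset\mathcal Y\subset\operatorname{conv}V+\eta B\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 VS-ASCGD method

Let $\Omega$ be the set on which the outer functions are smooth. We consider $\Omega=\mathcal Y$ and $\Omega=\mathbb R^p$.

**Assumption 1 (objective function).** For every agent $i$, all $x,x'\in\mathbb R^d$ and all $y,y'\in\Omega$:

(a) $G_i(x;\phi_i)\in\mathcal Y$, $\ \|\nabla G_i(x;\phi_i)\|_{\rm op}\le1$ and $\|\nabla F_i(y;\zeta_i)\|_*\le1$;

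(b) $\mathbb E[\nabla G_i(x;\phi_i)]=\nabla g_i(x)$ and $\mathbb E[\nabla F_i(y;\zeta_i)]=\nabla f_i(y)$, and all samples are drawn independently;

(c) $\|\nabla g_i(x)-\nabla g_i(x')\|_{\rm op}\le|x-x'|$ and $\|\nabla f_i(y)-\nabla f_i(y')\|_*\le\|y-y'\|$.

This is the analogue of [14, Assumption 1] for the norm of $\mathcal Y$, with constants normalized to one. It asks for almost sure bounds in place of moment bounds, but not for smoothness of individual samples. It implies that $\nabla h$ is $2$-Lipschitz and that $h(0)-\inf h\le2$.

We count communication in the broadcast model. Every bit is seen by all agents, and the next speaker is determined by the previous bits and the shared randomness. On a strongly connected network, one broadcast bit takes at most $n-1$ link transmissions.

Let $\mathrm{Bits}_\Omega(n,d,\epsilon)$ be the least worst-case expected number of bits with which every agent can output a point $\hat x$ satisfying $\mathbb E|\nabla h(\hat x)|^2\le\epsilon^2$, on every instance that satisfies Assumption 1. Our upper bounds use only samples and private randomness. Our lower bounds hold even if the agents know their own functions exactly, share randomness and have unlimited computing power.

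Estimating the aggregate is expensive for every body. The Rogers–Shephard inequality [2] gives $\operatorname{vol}\mathcal Y\ge2^{-p}\operatorname{vol}B$, so $\mathcal Y$ contains $2^p$ points at mutual distance at least $1/4$. Suppose that $\lceil n/2\rceil$ agents hold one of these points. Any other agent who learns the aggregate with error below $1/16$ identifies the point, and this requires $\Omega(p)$ bits. We therefore use compressors that need not reduce the error in norm.

**Assumption 2 (compressor).** The random map $\mathcal C:\mathcal Y\to\Omega$ satisfies
$$\|\mathbb E\,\mathcal C(y)-y\|\le\eta,\qquad \mathbb E\|\mathcal C(y)-y\|^2\le\omega\qquad(y\in\mathcal Y).$$
For every input, its output has expected length at most $b$ in a fixed prefix-free code. Here $0<\eta\le1$ and $\omega,b\ge1$.

The basic example is the *vertex compressor*. Take a set $V$ that attains $s_\eta$. Given $y$, choose a convex combination of $V$ within distance $\eta$ of $y$, and output a random element of $V$ with those weights. This gives $\omega=4$ and $b=\lceil s_\eta\rceil$.

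For $v\in B$ put $\mathcal C'(v):=\frac12(\mathcal C(v^+)-\mathcal C(v^-))$. Then
$$\|\mathbb E\,\mathcal C'(v)-v\|\le\eta,\qquad \mathbb E\|\mathcal C'(v)\|^2\le(1+\sqrt\omega)^2\le4\omega. \tag{2}$$
The rows of a sampled Jacobian lie in $B$, and we apply $\mathcal C'$ to each row.

> **Algorithm 1.** Vertex Sampling Aggregative Stochastic Compositional Gradient Descent (VS-ASCGD)
>
> **Require:** compressor $\mathcal C$, batch size $m$, horizon $K$, and $x_1=0$.
>
> For $k=1,\dots,K$, every agent $i$ does the following, with fresh samples in each step.
>
> 1. Broadcast $\mathcal C(G_i(x_k;\phi))$ for $m$ samples $\phi$. Let $y_k$ be the average of all $nm$ vectors.
> 2. Broadcast $\mathcal C'(\nabla G_i(x_k;\phi))$ for $m$ samples $\phi$. Let $z_k$ be the average of all $nm$ matrices.
> 3. Average $z_k\nabla F_i(y_k;\zeta)$ over $m$ samples $\zeta$. Round each coordinate to the nearest multiple of $\eta$ and broadcast the result. Let $U_k$ be the average of these $n$ vectors.
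> 4. Set $x_{k+1}=x_k-\frac12U_k$.
>
> **Output:** $x_k$ for a uniformly random $k\in\{1,\dots,K\}$.

As in [14], the agents exchange compressed inner values and Jacobians. The outer gradients are never sent. This matters because they lie in the dual ball, whose vertex entropy can be much larger than that of $\mathcal Y$.

## 3 Convergence analysis for VS-ASCGD

The vector $y_k$ may be far from $g(x_k)$. On the simplex it has at most $nm$ nonzero entries, so for $p\gg nm$ its distance from the uniform distribution is almost $2$. The next lemma shows that the resulting gradient is nevertheless accurate.

**Lemma 1.** *Let $Y_1,\dots,Y_M\in\Omega$ be independent, with $\mathbb E\|Y_t-\mathbb EY_t\|^2\le\sigma^2\le M$, and let $\hat y$ be their average. If $\nabla f$ is $1$-Lipschitz on $\Omega$ and $J$ is a fixed matrix with $\|J\|_{\rm op}\le1$, then*
$$\mathbb E\big|J\big(\nabla f(\hat y)-\nabla f(\mathbb E\hat y)\big)\big|^2\le23\,\sigma^2/M.$$

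We can now bound the cost of the method.

**Theorem 1.** *Let $0<\epsilon\le1$. Suppose that Assumptions 1 and 2 hold with $\eta=\epsilon/(12\sqrt d)$, and take*
$$K=\lceil16/\epsilon^2\rceil,\qquad m=\lceil10^4d\omega/(n\epsilon^2)\rceil.$$
*Then*
$$\frac1K\sum_{k=1}^K\mathbb E|\nabla h(x_k)|^2\le\epsilon^2,$$
*and Algorithm 1 broadcasts at most $Cnd^2\epsilon^{-4}\omega b$ bits in expectation. In particular,*
$$\mathrm{Bits}_{\mathcal Y}(n,d,\epsilon)\le Cnd^2\epsilon^{-4}\,s_{\epsilon/(12\sqrt d)}. \tag{3}$$

*Proof.* Condition on the past up to $x_k$. Put $M=nm$, $J=\nabla g(x_k)$, $\tilde y=\mathbb Ey_k$ and $\tilde z=\mathbb Ez_k$. Let $\hat u$ be the average of the $M$ outer gradients used in step 3, so that $\|\hat u\|_*\le1$. Then $U_k-\nabla h(x_k)=P_1+\dots+P_6$, where
$$\begin{aligned}
P_1&=U_k-z_k\hat u,& P_2&=(z_k-\tilde z)\hat u,\\
P_3&=(\tilde z-J)\hat u,& P_4&=J(\hat u-\nabla f(y_k)),\\
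P_5&=J(\nabla f(y_k)-\nabla f(\tilde y)),& P_6&=J(\nabla f(\tilde y)-\nabla f(g(x_k))).
\end{aligned}$$

The rounding rule and the bounds on the bias give
$$|P_1|+|P_3|+|P_6|\le\tfrac12\sqrt d\,\eta+\sqrt d\,\eta+\eta\le\epsilon/4.$$

The matrix $z_k$ is independent of $\hat u$. Given $\hat u$, each coordinate of $P_2$ is an average of $M$ independent centered variables, each of variance at most $4\omega$ by (2). Hence $\mathbb E|P_2|^2\le4d\omega/M$. Conditioning on $y_k$ gives $\mathbb E|P_4|^2\le1/M$ in the same way.

For $P_5$, let $Y=\mathcal C(G)$ be a compressed sample. Since $\|Y-\mathbb EY\|\le\|Y-G\|+2+\eta$, we have $\mathbb E\|Y-\mathbb EY\|^2\le16\omega$. Lemma 1 yields $\mathbb E|P_5|^2\le400\,\omega/M$. By Minkowski's inequality,
$$\big(\mathbb E|U_k-\nabla h(x_k)|^2\big)^{1/2}\le\epsilon/4+23\sqrt{d\omega/M}\le\epsilon/2.$$

Since $\nabla h$ is $2$-Lipschitz,
$$h(x_{k+1})\le h(x_k)-\tfrac14|\nabla h(x_k)|^2+\tfrac14|U_k-\nabla h(x_k)|^2.$$
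Summing over $k$ bounds the average squared gradient by $8/K+\epsilon^2/4\le\epsilon^2$.

Steps 1 and 2 cost at most $M(2d+1)b$ expected bits. By (2), each coordinate in step 3 has mean absolute value at most $2\sqrt\omega$ before rounding. An integer $t$ can be encoded in $C\log(2+|t|)$ bits, so by concavity step 3 costs at most $Cnd\log(2+\omega/\eta)$ expected bits. Multiplying by $K$ gives the stated cost. The vertex compressor gives (3). ∎

## 4 Lower bound for arbitrary protocols

We now show that no protocol can avoid the vertex entropy. For $\|u\|_*\le1$, define the depth of $y$ in direction $u$ by
$$D_u(y):=\max_{y'\in\mathcal Y}\langle u,y'-y\rangle.$$
This function is affine and $1$-Lipschitz in $y$, and nonnegative on $\mathcal Y$. Its sublevel sets in $\mathcal Y$ are caps. By separation, a finite set $V$ satisfies $\mathcal Y\subset\operatorname{conv}V+\eta B$ exactly when
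$$\min_{v\in V}D_u(v)\le\eta\quad\text{for all }\|u\|_*\le1. \tag{4}$$

Call a finitely supported probability measure $\nu$ on the dual unit ball *$(\theta,s)$-scattered* if
$$\nu\{u:D_u(y)\le\theta\}\le2^{-s}\quad\text{for every }y\in\mathcal Y.$$
Fix $0<\eta\le1$ and set
$$T:=\big\lceil\log_2\big(p\log_2(17/\eta)\big)\big\rceil+1,\qquad \gamma:=\frac{\eta}{8T},\qquad r:=32T. \tag{5}$$
The next lemma is a dual description of vertex entropy.

**Lemma 2.** *(a) If a $(\theta,s)$-scattered measure exists, then $s\le s_\theta\le p\log_2(1+4/\theta)$.*

*(b) There is an $(\eta/2,\ s_\eta-T)$-scattered measure.*

Caps drawn from a scattered measure rarely contain a given point. A point chosen after the draw may still lie in many of them, and then a sum of bumps on these caps has a large Hessian. The following lemma removes this difficulty. Its proof shows that frequent overlap allows one to double $s$, which can happen only logarithmically many times.

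**Lemma 3.** *Suppose that $s_\eta\ge64T$, and let $N=2^{\lfloor s_\eta/(64T)\rfloor}$. There are points $y_1,\dots,y_N\in\mathcal Y$ and functionals $u_1,\dots,u_N$ in the dual unit ball such that*

*(a) $D_{u_j}(y_j)=0$, and $D_{u_i}(y_j)>2\gamma$ for $i\ne j$;*

*(b) every $y\in\mathcal Y$ satisfies $D_{u_j}(y)\le\gamma$ for fewer than $r$ indices $j$.*

The last ingredient turns a family of outer functions into a communication bound.

**Lemma 4.** *Let $\varrho=n_0/n$ for an integer $1\le n_0<n$, and let $N$ be a power of two. Let $y_1,\dots,y_N\in\mathcal Y$, and let $\lambda:\mathbb R\to\mathcal Y$ satisfy $\|\lambda'\|,\|\lambda''\|\le1$. Suppose that for each $\sigma\in\{0,1\}^N$ there is a function $f_\sigma$, whose gradient is bounded by $1$ and $1$-Lipschitz on $\Omega$, such that for all $j$ and $t$,*
$$\varrho f_\sigma\big((1-\varrho)y_j+\varrho\lambda(t)\big)=\mathrm{const}_{j,\sigma}+\begin{cases}a\cos t,&\sigma_j=0,\\ a\sin t,&\sigma_j=1.\end{cases} \tag{6}$$
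*Then $\mathrm{Bits}_\Omega(n,d,\epsilon)\ge\frac1{16}\log_2N-C$ for all $d\ge1$ and $0<\epsilon\le a/4$.*

These lemmas give the main result.

**Theorem 2.** *Let $\mathcal Y$ be any convex body, let $0<\eta\le1$, and let $T$ be as in (5). If $d\ge1$, $n\ge32T/\eta$ and $\epsilon\le c\,\eta^4/T^5$, then*
$$\mathrm{Bits}_{\mathcal Y}(n,d,\epsilon)\ge\frac{c\,s_\eta}{T}-C. \tag{7}$$

*Proof.* We may assume that $s_\eta\ge64T$, since (7) is trivial otherwise. Take $y_j,u_j$ from Lemma 3.

By Auerbach's lemma there are unit vectors $v_0,v_1$ and functionals $\ell_0,\ell_1$ of dual norm one with $\langle\ell_i,v_j\rangle=\delta_{ij}$. Put
$$\lambda(t):=\tfrac14(v_0^++v_0^-+v_1^++v_1^-)+\tfrac12(v_0\cos t+v_1\sin t).$$
This is a convex combination of the four points $v_0^\pm,v_1^\pm$, so it lies in $\mathcal Y$. Also $\|\lambda'\|,\|\lambda''\|\le1$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Define
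$$f_\sigma(y):=\frac{c_0\gamma^2}{r}\sum_{j=1}^N\psi\big(D_{u_j}(y)/\gamma\big)\,\langle\ell_{\sigma_j},y-y_j\rangle.$$
On $\mathcal Y$ we have $|\langle\ell_{\sigma_j},y-y_j\rangle|\le2$, so the gradient and the Hessian of each summand have norm at most $C/\gamma^2$. Both vanish where $D_{u_j}\ge\gamma$. By Lemma 3(b), fewer than $r$ summands contribute at any point of $\mathcal Y$. For a small absolute constant $c_0$, the gradient of $f_\sigma$ is therefore bounded by $1$ and $1$-Lipschitz on the convex set $\mathcal Y$.

Let $n_0=\lfloor\gamma n/4\rfloor$. Since $\gamma n\ge4$, we have $\gamma/8\le\varrho\le\gamma/4$. The point $(1-\varrho)y_j+\varrho\lambda(t)$ is within $2\varrho\le\gamma/2$ of $y_j$. By Lemma 3(a), the $j$-th cutoff equals $1$ there and all other cutoffs vanish. Thus (6) holds with
$$a=\frac{c_0\gamma^2\varrho^2}{2r}\ge\frac{c\,\eta^4}{T^5},$$
and Lemma 4 gives (7). ∎

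Bounds (3) and (7) together characterize the cost.

**Corollary 1.** *Let $\mathcal Y_p\subset\mathbb R^p$ be any sequence of convex bodies, and let $\beta(p)\ge1$. The following statements are equivalent as $p\to\infty$.*

*(a) For every fixed $a>0$, $\mathrm{Bits}_{\mathcal Y_p}(n,d,\epsilon)\le\beta(p)(\log p)^{O(1)}$ whenever $n,d,1/\epsilon\le(\log p)^a$.*

*(b) For every fixed $a>0$, $s_\eta(\mathcal Y_p)\le\beta(p)(\log p)^{O(1)}$ at $\eta=(\log p)^{-a}$.*

*Proof.* Statement (b) implies (a) by (3). Conversely, if $\eta=(\log p)^{-a}$ then $T=O(\log p)$. Theorem 2 then applies with $d=1$ and with polylogarithmic $n$ and $1/\epsilon$, so (a) implies (b). ∎

For $\beta=1$, this says that (1) can be solved with polylogarithmic communication exactly when the bodies are approximated by polytopes with quasi-polynomially many vertices.

## 5 Outer functions that are smooth on the whole space

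In [14] the outer functions are smooth on all of $\mathbb R^p$. A compressor may then output points far outside $\mathcal Y$, and this changes the answer.

In this section $\mathcal Y=B$ is the unit ball of a norm. Let $k_*$ be the Dvoretzky dimension of the dual norm, by which we mean the largest $k$ for which some $A\in\mathbb R^{k\times p}$ satisfies
$$\tfrac12|w|\le\|A^\top w\|_*\le|w|\qquad(w\in\mathbb R^k). \tag{8}$$
A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For such a norm put
$$\varphi_k:=\|e_1+\dots+e_k\|_*,\qquad \kappa:=\max_{k\le p}\ \min_{j\le k}\ \frac{j\,\varphi_k^2}{\varphi_j^2}.$$

**Lemma 5.** *Let $\Omega=\mathbb R^p$.*

*(a) Every norm has an unbiased compressor with $\omega\le C\sqrt{k_*p}$ and $b\le C\log p$.*

*(b) Every symmetric norm has an unbiased compressor with $\omega\le C\kappa\log^2p$ and $b\le C\log p$. Moreover, $\kappa\le Ck_*\log p$.*

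**Theorem 3.** *Let $n\ge2$, $d\ge1$ and $\epsilon\le c$. For every norm,*
$$c\,k_*-C\ \le\ \mathrm{Bits}_{\mathbb R^p}(n,d,\epsilon)\ \le\ Cnd^2\epsilon^{-4}\sqrt{k_*p}\,\log p.$$
*For every symmetric norm,*
$$\mathrm{Bits}_{\mathbb R^p}(n,d,\epsilon)\le Cnd^2\epsilon^{-4}\kappa\log^3p\le Cnd^2\epsilon^{-4}k_*\log^4p.$$

*Proof.* The upper bounds follow from Theorem 1 and Lemma 5.

For the lower bound we may assume that $k_*\ge2$. Take $A$ from (8). The support function of $A(B)$ is $w\mapsto\|A^\top w\|_*$, so $A(B)$ lies between the Euclidean balls of radii $1/2$ and $1$. By comparing volumes, the smaller ball contains $N=2^{k_*}$ points $w_j$ at mutual distance at least $1/4$. Choose $y_j,v_0,v_1\in B$ with
$$Ay_j=w_j,\qquad Av_0=e_1/2,\qquad Av_1=e_2/2.$$

Let $\varrho=\lfloor n/2\rfloor/n\in[1/3,1/2]$ and $w_j'=(1-\varrho)w_j$. With $\psi$ as before, define
$$\lambda(t):=\tfrac18(v_0\cos t+v_1\sin t),\qquad f_\sigma(y):=c_0\sum_{j=1}^N\psi\big(16|Ay-w_j'|\big)\,\langle e_{1+\sigma_j},Ay-w_j'\rangle.$$
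As functions of $Ay$, the summands are smooth, have first and second derivatives bounded by an absolute constant, and are supported on balls with disjoint interiors. Since $|Ay|\le\|y\|$, a small $c_0$ makes $\nabla f_\sigma$ bounded by $1$ and $1$-Lipschitz on $\mathbb R^p$.

At $y=(1-\varrho)y_j+\varrho\lambda(t)$ we have $Ay-w_j'=\frac{\varrho}{16}(e_1\cos t+e_2\sin t)$, which has length at most $1/32$. Hence (6) holds with $a=c_0\varrho^2/16$, and Lemma 4 completes the proof. ∎

Thus $k_*$ determines the cost for symmetric norms, up to logarithmic factors. For an arbitrary sequence of norms and fixed $n,d$ and small $\epsilon$, the cost is $p^{1-\Omega(1)}$ exactly when $k_*=p^{1-\Omega(1)}$. We do not determine its precise order for non-symmetric norms when $\Omega=\mathbb R^p$.

## 6 Examples

The table gives the dependence on $p$ in the parameter ranges of Theorems 2 and 3. The exponent $q$ is fixed, and logarithmic factors are omitted except in the first row. In every row, estimating the aggregate takes $\Omega(p)$ bits.

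| Body $\mathcal Y$ | Smooth on $\mathcal Y$ | Smooth on $\mathbb R^p$ |
|---|---|---|
| simplex or $\ell_1$ ball | $O(\log p)$ | $O(\log p)$ |
| positive semidefinite matrices of trace one | $\sqrt p$ | at most $\sqrt p$ |
| $\ell_q$ ball, $1<q<2$ | $p$ | $p^{2-2/q}$ |
| $\ell_q$ ball, $2\le q\le\infty$ | $p$ | $p$ |

**Distributions.** The simplex and the $\ell_1$ ball have at most $2p$ vertices, so (3) gives the first row. On the simplex, compressing a distribution means sending one state drawn from it. A typical outer function is the interaction cost $\frac12y^\top Qy$, where $Q$ is symmetric with entries in $[-1,1]$. It satisfies Assumption 1, although its Euclidean smoothness constant can be of order $p$.

**Covariance matrices.** Consider $L\times L$ positive semidefinite matrices of trace one. The norm is the trace norm, and $p=L(L+1)/2-1$. The matrices $ww^\top$, with $w$ in an $\eta/2$-net of the unit sphere, give $s_\eta\le L\log_2(1+4/\eta)$.

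For the converse, let $\xi$ be a uniform sign vector and $u=\xi\xi^\top/L$. For a unit vector $w$ we have $\mathbb Ee^{\langle\xi,w\rangle^2/4}\le\sqrt2$. By convexity, $\mathbb Ee^{\xi^\top y\xi/4}\le\sqrt2$ for all $y\in\mathcal Y$. Hence $\Pr[D_u(y)\le1/2]\le\sqrt2e^{-L/8}$, and Lemma 2(a) gives $s_{1/2}=\Omega(L)$.

**The $\ell_q$ balls.** Here $\varphi_k=k^{1-1/q}$, so $\kappa=p^{\min\{1,\,2-2/q\}}$. Theorem 3 and Lemma 5(b) give the last column.

For the middle column, let $1/q+1/q'=1$, $\delta=4^{-q'}$ and $u=p^{-1/q'}\xi$. For $y\in B$, the $\lfloor\delta p\rfloor$ largest coordinates contribute at most $1/4$ to $\langle u,y\rangle$. The other coordinates have magnitude at most $(\delta p)^{-1/q}$. Hoeffding's inequality gives
$$\Pr[D_u(y)\le1/2]\le\exp(-\delta^{2/q}p/32).$$
By Lemma 2(a), $s_{1/2}=\Omega_q(p)$.

## Appendix

**Proof of Lemma 1.** Put $\tilde y=\mathbb E\hat y$ and $\tau=\sigma/\sqrt M$. We may assume that $0<\tau\le1$.

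We first compare function values. Let $\chi$ have a $1$-Lipschitz gradient on $\Omega$, and set
$$S_t=\frac1M\Big(\sum_{i\le t}Y_i+\sum_{i>t}\mathbb EY_i\Big)\in\Omega.$$
The increment $S_t-S_{t-1}$ is centered and independent of $S_{t-1}$. Taylor's inequality therefore gives $|\mathbb E\chi(S_t)-\mathbb E\chi(S_{t-1})|\le\sigma^2/(2M^2)$. Summing over $t$,
$$|\mathbb E\chi(\hat y)-\chi(\tilde y)|\le\tau^2/2. \tag{9}$$

Next we bound the bias of the gradient. Fix $v\in B$ and define
$$R_\pm(y)=\begin{cases}(1-\tau)y+\tau v^\pm,&\Omega=\mathcal Y,\\ y\pm\tau v,&\Omega=\mathbb R^p.\end{cases}$$
In both cases $R_\pm$ maps $\Omega$ into itself, $\|R_\pm(y)-y\|\le2\tau$, and $R_+(y)-R_-(y)=2\tau v$. Hence
$$\big|f(R_+(y))-f(R_-(y))-2\tau\langle\nabla f(y),v\rangle\big|\le4\tau^2.$$
Use this at $y=\hat y$ and at $y=\tilde y$, and apply (9) to $\chi=f\circ R_\pm$. We obtain
$$2\tau\,|\langle\mathbb E\nabla f(\hat y)-\nabla f(\tilde y),v\rangle|\le9\tau^2.$$
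Since $v\in B$ is arbitrary, $\|\mathbb E\nabla f(\hat y)-\nabla f(\tilde y)\|_*\le9\tau/2$.

Finally, let $Z=J\nabla f(\hat y)\in\mathbb R^d$. Replacing $Y_t$ by an independent copy $Y_t'$ changes $Z$ by at most $\|Y_t-Y_t'\|/M$ in Euclidean norm. The Efron–Stein inequality, summed over the coordinates of $Z$, gives
$$\mathbb E|Z-\mathbb EZ|^2\le\frac1{2M^2}\sum_t\mathbb E\|Y_t-Y_t'\|^2\le2\tau^2.$$
Adding the squared bias gives at most $23\tau^2$. ∎

**Proof of Lemma 2.** (a) Let $V$ attain $s_\theta$. By (4), the sets $\{u:D_u(v)\le\theta\}$, $v\in V$, cover the dual unit ball. Each has measure at most $2^{-s}$, so $\#V\ge2^s$. A maximal $\theta$-separated subset of $\mathcal Y$ is an admissible choice of $V$. It has at most $(1+4/\theta)^p$ points, because $\mathcal Y$ lies in a ball of radius $2$.

(b) Let $\mathcal N$ be an $\eta/4$-net of the dual unit ball with $\#\mathcal N\le(9/\eta)^p$. Consider the zero-sum game in which one player chooses $y\in\mathcal Y$, the other chooses $u\in\mathcal N$, and the first wins if $D_u(y)\le\eta/2$. There are finitely many distinct payoff rows, so the minimax theorem applies. The value $\pi$ of the game is at least $1/\#\mathcal N>0$.

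Draw $\lfloor\ln(\#\mathcal N)/\pi\rfloor+1$ independent points from the first player's optimal strategy. By a union bound, with positive probability every $u\in\mathcal N$ has depth at most $\eta/2$ at one of them. Since $|D_u(y)-D_{u'}(y)|\le2\|u-u'\|_*$ on $\mathcal Y$, these points satisfy (4). Therefore
$$2^{s_\eta}\le\frac{p\ln(9/\eta)+1}{\pi}\le\frac{2^T}{\pi}.$$
Under the second player's optimal strategy, every $y$ wins with probability at most $\pi\le2^{-(s_\eta-T)}$. That strategy is the required measure. ∎

**Proof of Lemma 3.** Say that $u_1,\dots,u_r$ *meet* if some point of $\mathcal Y$ has depth at most $\gamma$ in all $r$ directions. We first prove a doubling property.

*Claim.* Let $\nu$ be $(\theta,s)$-scattered, with $\eta/4\le\theta\le\eta/2$ and $s\ge r$. If $r$ independent samples from $\nu$ meet with probability at least $2^{-2s}$, then a $(\theta-2\gamma,\,2s)$-scattered measure exists.

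Let $\nu'$ be the law of $\bar u=\frac1r\sum_iu_i$, conditioned on the event that the samples meet. If they meet at $y^0$, then for every $y\in\mathcal Y$,
$$\frac1r\sum_iD_{u_i}(y)=\frac1r\sum_iD_{u_i}(y^0)+\langle\bar u,y^0-y\rangle\le\gamma+D_{\bar u}(y).$$
So $D_{\bar u}(y)\le\theta-2\gamma$ forces the nonnegative numbers $D_{u_i}(y)$ to have average at most $\theta-\gamma$. At least $r\gamma/\theta\ge8$ of them are then at most $\theta$.

For a fixed $y$ and unconditioned samples, this last event has probability at most $r^82^{-8s}$. Conditioning multiplies the bound by at most $2^{2s}$. Hence
$$\nu'\{u:D_u(y)\le\theta-2\gamma\}\le r^82^{-6s}\le2^{-2s},$$
where the last step uses $s\ge r$. This proves the claim.

By Lemma 2(b) there is an $(\eta/2,\ s_\eta/2)$-scattered measure, and $s_\eta/2\ge r$. Starting from it, apply the claim repeatedly. If it applied $T$ times, we would obtain an $(\eta/4,s)$-scattered measure with
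$$s\ge2^T>p\log_2(1+16/\eta),$$
contrary to Lemma 2(a). So the process stops earlier, at a $(\theta,s)$-scattered measure $\nu$ with $\theta\ge\eta/4\ge2\gamma$ and $s\ge s_\eta/2$. For this measure, $r$ independent samples meet with probability below $2^{-2s}$.

Draw $u_1,\dots,u_N$ independently from $\nu$. Let $y_j$ be a maximizer of $u_j$ on $\mathcal Y$, chosen as a function of $u_j$ alone. Since $N^r\le2^s$, property (b) fails with probability at most $N^r2^{-2s}\le2^{-s}$. For $i\ne j$ the functional $u_i$ is independent of $y_j$, so property (a) fails with probability at most $N^22^{-s}\le2^{-s/2}$. The two probabilities sum to less than one. ∎

**Proof of Lemma 4.** We use the following bound from [7]. A two-party protocol with shared randomness that computes the inner product modulo $2$ of two $L$-bit strings, with error at most $1/4$, sends at least $L/2-C$ bits.

Let $L=\log_2N$ and identify the indices with $\{0,1\}^L$. Alice holds $j$ and simulates $n-n_0$ agents with $g_i\equiv y_j$ and $f_i\equiv0$. Bob holds $j'$ and sets $\sigma_l=\langle l,j'\rangle\bmod2$ for all $l$. He simulates $n_0$ agents with $g_i(x)=\lambda(x(1))$ and $f_i=f_\sigma$, where $x(1)$ is the first coordinate of $x$. There is no sampling noise, and Assumption 1 holds.

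By (6), $|\nabla h(x)|$ equals $a|\sin x(1)|$ if $\sigma_j=0$ and $a|\cos x(1)|$ if $\sigma_j=1$. By Markov's inequality, a fixed agent's output satisfies $|\nabla h(\hat x)|^2<a^2/2$ with probability at least $7/8$. In that event, comparing $|\sin\hat x(1)|$ with $|\cos\hat x(1)|$ reveals $\sigma_j$, which is announced with one more bit.

Stop the protocol if it exceeds eight times its worst-case expected cost. This adds at most $1/8$ to the error. Hence $8\,\mathrm{Bits}_\Omega+1\ge L/2-C$. ∎

**Proof of Lemma 5.** We use three classical results, all of which can be found in [2]. Let $\Gamma$ denote a standard Gaussian vector.

- *Dvoretzky–Milman.* If a norm $\|\cdot\|_X$ satisfies $\|u\|_X\le\beta|u|$, then it is within a factor $2$ of a Euclidean norm on some subspace of dimension at least $c(\mathbb E\|\Gamma\|_X/\beta)^2$.
- *Sudakov.* A subset $S$ of $B$ that is $t$-separated in Euclidean distance satisfies $\log\#S\le C(\mathbb E\|\Gamma\|_*)^2/t^2$.
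- *John.* Suppose that the Euclidean unit ball is the ellipsoid of least volume containing $B$. Then $I=\sum_i\alpha_iv_iv_i^\top$ for at most $p^2$ points $v_i\in B$ with $|v_i|=1$, where $\alpha_i>0$ and $\sum_i\alpha_i=p$.

(a) Choose coordinates as in John's theorem. Then $\|u\|_*\le|u|$, so the Dvoretzky–Milman theorem gives $(\mathbb E\|\Gamma\|_*)^2\le Ck_*$. Let $t=(k_*/p)^{1/4}$. By Sudakov's inequality, $B$ contains a Euclidean $t$-net whose points can be named with $b_0=\lceil C\sqrt{k_*p}\,\rceil$ bits.

Write $y\in B$ as $y=y_0+w$, with $y_0$ in the net and $|w|\le t$. We have $w=\sum_i\alpha_i\langle w,v_i\rangle v_i$, and the Cauchy–Schwarz inequality gives $\sum_i\alpha_i|\langle w,v_i\rangle|\le t\sqrt p$. Thus $w=\mathbb E\xi$ for a random vector $\xi$ with values in $\{0\}\cup\{\pm t\sqrt p\,v_i\}$.

Output $\xi+b_0y_0$ with probability $1/b_0$, and output $\xi$ otherwise. The mean is $y$. The second moment of the norm is at most $2t^2p+2b_0\le C\sqrt{k_*p}$. The name of $y_0$ is sent only with probability $1/b_0$, so the expected length is at most $C\log p$.

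(b) Averaging a norming functional over permutations and signs gives $\|e_1+\dots+e_k\|=k/\varphi_k$. Let $\Lambda=\lfloor\log_2p\rfloor+1$. Sort the coordinates of $y\in B$ by decreasing magnitude. For each of the $\Lambda$ powers of two $k\le p$, let $y^{(k)}$ be the part of $y$ formed by the ranks $k,\dots,\min\{2k-1,p\}$. It has at most $k$ nonzero entries, and by symmetry each has magnitude at most $\varphi_k/k$.

Let $j=j(k)$ attain the inner minimum in the definition of $\kappa$. The vector $(j/\varphi_k)y^{(k)}$ has maximum norm at most $1$ and $\ell_1$ norm at most $j$. It is therefore the mean of a random $\xi_k\in\{0,\pm1\}^p$ with at most $j$ nonzero entries, and $\|\xi_k\|\le j/\varphi_j$.

Output $\Lambda\varphi_k\xi_k$ with probability $1/(\Lambda j(k))$ for each $k$, and output $0$ with the remaining probability. The mean is $y$, and
$$\mathbb E\|\mathcal C(y)\|^2\le\sum_k\frac{\Lambda\,j(k)\,\varphi_k^2}{\varphi_{j(k)}^2}\le\Lambda^2\kappa.$$
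Naming $k$ and $\xi_k$ takes at most $Cj(k)\log p$ bits, so the expected length is at most $C\log p$.

It remains to compare $\kappa$ with $k_*$. Let $k$ attain the maximum in the definition of $\kappa$, and put $\beta=\max_{j\le k}\varphi_j/\sqrt j$, so that $\kappa=\varphi_k^2/\beta^2$. Restrict the dual norm to the first $k$ coordinates. Let $u_1^*\ge\dots\ge u_k^*$ be the magnitudes of the coordinates of $u$. The same dyadic decomposition gives
$$\|u\|_*\le\sum_{2^l\le k}u^*_{2^l}\,\varphi_{2^l}\le\beta\Big(\Lambda\sum_{2^l\le k}2^l(u^*_{2^l})^2\Big)^{1/2}\le\beta\sqrt{2\Lambda}\,|u|.$$
Sign invariance and Jensen's inequality give $\mathbb E\|\Gamma\|_*\ge c\varphi_k$ on these coordinates. The Dvoretzky–Milman theorem now yields $k_*\ge c\kappa/\Lambda$. ∎
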